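# Precondition-Then-Accumulate: The Spectral Budget Needed for Muon's Rates on Smooth Convex Losses, with Nonconvex Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon transforms all $s=\min\{m,n\}$ singular values of an $m\times n$ update at every step. The NormPre-L optimizer of Gong et al. (2026) modifies only $r$ of them and keeps the update dense. We determine the worst-case cost of such localization for unconstrained convex losses that are $L$-smooth in the spectral norm, with exact gradients. Our method, **PreAcc**, clips $r$ modes of the momentum at an adaptive level and stores the result as the new momentum. If a minimizer lies within spectral distance $R$, its error after $T$ steps is $O\big(LR^2(1/T+s/(rT^2))\big)$. For $T<s$, this is optimal up to a constant and the trivial bound $LR^2$, among deterministic methods built from row scalings, linear combinations and rank-$r$ corrections. The same law holds for the squared nuclear norm of the gradient. Muon's rates on this class therefore take $\Theta(s)$ modes **over the whole run**, the number that Muon processes in one step. For $\mu$-weakly convex losses, a budget $r\ge s(\mu/L+1/T)$ suffices for Muon's stationarity rate at any horizon. With a Lipschitz Hessian, every $r\ge1$ attains that rate up to a term of lower order in $T$.

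## 1 Introduction

Matrix optimizers improve on coordinate-wise ones by controlling the spectrum of the update. Muon (Jordan et al., 2024) uses the matrix sign, which is the steepest-descent direction in the spectral norm (Bernstein and Newhouse, 2024). Its guarantees are free of the dimension. If $f$ is $L$-smooth in that norm, then exact gradients and suitable step sizes and weight decay give

$$
\underbrace{f(W_T)-\min f=O(LR^2/T)}_{\text{convex, with a minimizer of norm}\le R},\qquad
\underbrace{\min_{t\le T}\|\nabla f(W_t)\|_*^2=O(L\Delta/T)}_{\text{initial gap}\le\Delta}
$$

(Jaggi, 2013; Pethick et al., 2025; Kovalev, 2025). Each step processes all $s=\min\{m,n\}$ modes and costs order $mns$ with classical multiplication.

Gong et al. (2026) propose a cheaper alternative. Their NormPre-L normalizes rows or columns, clips at most $r$ leading singular values, and retains the dense remainder. In their experiments it is faster than their full-spectrum variant but reaches a higher loss. Their convergence bound grows with the dimension and does not improve with $r$. They leave open whether adaptive spectral schemes can narrow the gap. We study the quantitative form of that problem:

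> ***How many spectral modes must an optimizer process in order to obtain Muon's convergence rates?***

A single localized step can be far from steepest descent (Proposition 1). However, the work spent on it can be reused. If the clipped matrix replaces the momentum, a removed spike returns only when new gradients rebuild it. With the right clipping level, each removal also dissipates enough energy to pay for the curvature along the step. We call this organization **Precondition-Then-Accumulate**.

| Convex losses | Modes per step | Error in units of $LR^2$, or squared gradient norm in units of $L\Delta$ |
|---|---|---|
| Muon | $s$ | $O(1/T)$ |
| Euclidean acceleration (Nesterov, 1983; Kim and Fessler, 2021) | $0$ | $O(s/T^2)$ |
| PreAcc (Theorems 1 and 2) | $r$ | $O(1/T+s/(rT^2))$ |
| Any budget-$r$ method, $T<s$ (Theorem 3) | $r$ | $\Omega(\min\{1,\,1/T+s/(rT^2)\})$ |

For convex losses the question concerns $T<s$, because Euclidean acceleration already matches Muon beyond that horizon. Our nonconvex results apply to long runs as well.

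The paper makes three contributions.

**(a) Aligned Splits.** We isolate one inequality that can replace exact steepest descent. Rank-$r$ clipping satisfies it, both exactly and with a sketch. Interleaving row clipping gives the inequality for the joint row-and-spectral norm (Section 2).

**(b) Muon's Rates from Localized Updates.** PreAcc attains both rates on convex losses with $r=\lceil s/T\rceil$. On weakly convex losses, the additional budget it needs is proportional to the ratio of negative to positive curvature (Section 3).

**(c) The Optimal Trade-off.** On convex losses with $T<s$, no deterministic combination of momentum, row normalization and rank-$r$ corrections improves on our bounds, or on the trivial one, by more than a constant (Section 4).

## 2 Geometric Foundations of Precondition-Then-Accumulate

Throughout, matrices are $m\times n$, and $1\le r\le s$ is an integer. The symbol $\|\cdot\|$ denotes either the spectral norm $\|\cdot\|_{\rm op}$ or, for a fixed $\rho>0$, the *joint norm*

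$$
\|M\|_\rho:=\max\{\|M\|_{\rm op},|M|\},\qquad |M|:=\rho^{-1}\max_i\|M_{i:}\|_2 .
$$

Its dual is $\|\cdot\|_\circ$, which is the nuclear norm $\|\cdot\|_*$ in the spectral case. In both cases, $\|U\|_F\le\sqrt s\|U\|$ and $\|G\|_\circ\le\sqrt s\|G\|_F$.

The loss $f$ is differentiable and satisfies, for all $U,W$,

$$
-\tfrac\mu2\|U-W\|^2\le f(U)-f(W)-\langle\nabla f(W),U-W\rangle\le\tfrac L2\|U-W\|^2,\tag{1}
$$

where $L>0$ and $0\le\mu\le L$. Convex losses have $\mu=0$, and every $L$-smooth loss satisfies (1) with $\mu=L$. We place the initial point at $0$.

### 2.1 The Limit of a Single Localized Step

**Proposition 1.** *Let $K\ge1$ be an integer, $p=\lfloor s/2\rfloor\ge1$ and $k=\lceil100(K+\log p)\rceil$. Suppose $k\le p$. There is $A\in\mathbb R^{p\times k}$ with $\|A\|_*\le\sqrt{2pk}$ such that $X=[\,I_p\ \ A\,]$, padded with zeros, satisfies*

$$
|\langle X,Y\rangle|\le6\sqrt{pk}\,\|Y\|_{\rm op}
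$$

*for every $Y=DX+Z$ with $D$ diagonal and $\operatorname{rank}Z\le K$.*

Here $\|X\|_*\ge p$. Thus any row scaling followed by any rank-$r$ correction captures only an $O(\sqrt{(r+\log s)/s})$ fraction of the steepest-descent gain. An analysis that treats each step as an approximate Muon step cannot avoid this loss.

### 2.2 Aligned Splits

We instead ask that the part kept be aligned with the part removed.

**Definition 1.** Let $\theta\in(0,1]$. A decomposition $Y=M+C$ is a *$\theta$-aligned split* if

$$
\langle C,M\rangle\ge\theta\max\{r\|M\|^2,\ \|C\|_\circ^2/r\}.
$$

Its *level* $\tau:=\sqrt{\langle C,M\rangle/(\theta r)}$ then satisfies

$$
\|M\|\le\tau,\qquad\|C\|_\circ\le r\tau,\qquad\langle C,M\rangle=\theta r\tau^2.\tag{2}
$$

We give three realizations.

**Exact Localized Split.** Let $(\sigma_i,u_i,v_i)_{i\le r}$ be the leading singular triplets of $Y$. Define $c\ge0$, $C$ and $M$ by

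$$
\sum_{i\le r}(\sigma_i-c)_+=rc,\qquad C=\sum_{i\le r}(\sigma_i-c)_+u_iv_i^\top,\qquad M=Y-C.\tag{3}
$$

Then $M/c$ is the localized transformation of Gong et al. applied to $Y/c$, when $Y\ne0$. The first equation in (3) makes the threshold adaptive.

**Sketched Split.** Draw a standard Gaussian $\Omega\in\mathbb R^{n\times r}$, and let $Q$ be an orthonormal basis for the range of $(YY^\top)^qY\Omega$. Apply (3) with the singular triplets of $QQ^\top Y$, still setting $M=Y-C$.

**Hierarchical Split.** Let $\mathcal N(Y):=\arg\min_M\frac12\|M-Y\|_F^2+\frac r2|M|^2$. This map clips the row norms at a common level. Starting from $Z=0$ and $b=0$, repeat:

1. *Normalize.* Set $M=\mathcal N(Y-Z)$ and compute its leading singular triplet $(\sigma,u,v)$.
2. If $\langle Z,M\rangle\ge\frac r4(\sigma^2+b^2)$, return $M$ and $C=Y-M$.
3. *Precondition.* Set $(Z,b)\leftarrow(1-\gamma)(Z,b)+\gamma(r\sigma uv^\top,\sigma)$, where $\gamma=1/(8r)$.

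**Proposition 2.**

*(a) The exact split is $\frac14$-aligned for the spectral norm.*

*(b) For a suitable $q=O(\log(n/\delta))$, the sketched split is $\frac19$-aligned for the spectral norm with probability at least $1-\delta$.*

*(c) The hierarchical split stops after $O(r\log(2r))$ iterations and is $\frac15$-aligned for the joint norm.*

No assumption is made on the spectrum of $Y$.

## 3 PreAcc

### 3.1 The PreAcc Optimizer

The first variant targets function values. It places an aligned split inside the accelerated scheme of Lan (2012).

> **Algorithm 1: PreAcc-F.** Set $W_0=M_0=0$, $\eta=\theta r/(8L)$ and $\gamma_t=2/(t+1)$. For $t=1,\dots,T$:
>
> 1. Set $V_t=(1-\gamma_t)W_{t-1}-\gamma_t\eta M_{t-1}$.
> 2. Split $M_{t-1}+t\nabla f(V_t)=M_t+C_t$.
> 3. Set $W_t=(1-\gamma_t)W_{t-1}-\gamma_t\eta M_t$.

The second variant targets stationarity. Its building block is a round of heavy-ball steps.

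> **Algorithm 2: A round of length $N$ on $f$ from $W_0$.** Set $M_0=0$, $\eta=\theta r/L$ and $\beta=1-1/N$. For $t=1,\dots,N$:
>
> 1. Set $G_t=\nabla f(W_{t-1})$.
> 2. Split $\beta M_{t-1}+G_t=M_t+C_t$, with level $\tau_t$.
> 3. Set $W_t=W_{t-1}-\eta M_t$.
>
> Record $\overline W=\frac1N\sum_tW_{t-1}$, $\overline G=\frac1N\sum_tG_t$ and the *energy* $E=\frac\eta2\mathcal K+\frac{L\eta^2}2\mathcal S$, where
> $$\mathcal K=\|M_N\|_F^2+\frac1N\sum_{t<N}\|M_t\|_F^2,\qquad\mathcal S=\sum_{t\le N}\tau_t^2 .$$
> In a sequence of rounds, each starts at the endpoint $W_N$ of the previous one.

A round of low energy has a small *average* gradient, although its individual gradients may be large. To obtain one small gradient, we subtract that average from the loss and repeat with shorter rounds.

> **Algorithm 3: PreAcc-S.** Let $J=\lceil224/\theta\rceil$. Let $N$ be the largest power of two not exceeding $\max\{1,\min\{T,L/\mu\}/(4J)\}$, with $L/0=\infty$.
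>
> 1. Run $\lceil T/(2N)\rceil$ rounds of length $N$ on $f_0=f$ from $0$. Let $(\overline W_0,\overline G_0,E_0)$ belong to the round of least energy.
> 2. For $j=1,\dots,\log_2N$, set $f_j=f_{j-1}-\langle\overline G_{j-1},\cdot\rangle$. Run $J$ rounds of length $N_j=2^{-j}N$ on $f_j$ from $\overline W_{j-1}$. Let $(\overline W_j,\overline G_j,E_j)$ belong to the round of least energy.
> 3. Return $\widehat W=\overline W_{\log_2N}$.

### 3.2 Convergence Guarantees

In both theorems, every split is assumed to be $\theta$-aligned.

**Theorem 1 (Function Values).** *Let $f$ satisfy (1) with $\mu=0$. For every $T\ge1$ and every matrix $U$, PreAcc-F satisfies*

$$
f(W_T)-f(U)\le\frac{8L\|U\|^2}{\theta^2}\left(\frac1T+\frac s{rT^2}\right).
$$

**Theorem 2 (Stationarity).** *Let $f$ satisfy (1), with $f(0)-\inf f\le\Delta$.*

*(a) For every $T\ge1$, PreAcc-S uses at most $T$ gradients and $T$ splits, and*

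$$
\|\nabla f(\widehat W)\|_\circ^2\le\frac{48L\Delta}{\theta^2T}\left(1+\frac{8Js}r\Big(\frac1T+\frac\mu L\Big)\right).
$$

*(b) Suppose also that $f$ is twice differentiable, with*

$$
\|\nabla f(U)-\nabla f(W)-\nabla^2f(W)[U-W]\|_\circ\le\tfrac H2\|U-W\|^2\quad\text{for all }U,W.
$$

*Let $N=\lceil s/r\rceil\le T$, and run $\lfloor T/N\rfloor$ rounds of length $N$ from $0$. The round of least energy satisfies*

$$
\|\nabla f(\overline W)\|_\circ\le\frac5\theta\sqrt{\frac{L\Delta}T}+\frac{2H\Delta\lceil s/r\rceil^2}{LT}.
$$

Part (a) gives Muon's rate once $r\ge s(\mu/L+1/T)$. In part (b), the leading term is free of the dimension even for $r=1$ and $\mu=L$.

**Remark 1 (Computational Complexity).** With the sketched split, both theorems hold for the spectral norm with probability $1-\delta$, by a union bound. A step costs $O(mnr\log(nT/\delta))$, counting an $r\times r$ eigendecomposition as $O(r^3)$. For convex losses and $r=\lceil s/T\rceil$, the whole run costs $\widetilde O(mn(s+T))$ optimizer operations, against order $mnsT$ for Muon.

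**Remark 2 (Noise).** Suppose PreAcc-F uses the exact split and conditionally unbiased gradients of Frobenius variance at most $\sigma^2$. For $T\le s$, $r=\lceil s/T\rceil$ and $\|U\|\le R$, a suitable $\eta$ gives expected error $O(LR^2/T+\sigma R\sqrt{s/T})$. The proof is in Appendix A.2.

## 4 Optimality of the Performance-Efficiency Trade-off

In this section the norm is the spectral norm.

**Definition 2.** A *budget-$r$ method* is a deterministic algorithm that queries $f$ and $\nabla f$ at $T$ adaptively chosen points $W_1,\dots,W_T$ and returns

$$
\widehat W=\sum_{t\le T}D_t\nabla f(W_t)+Z,\qquad D_t\text{ diagonal},\quad\operatorname{rank}Z\le rT.\tag{4}
$$

The queries are unrestricted, and so is the computation used to choose $D_t$ and $Z$.

Consider sums of row-scaled gradients plus a matrix whose rows lie in a subspace $\mathcal V$. This set is closed under linear combinations and row scalings. Adding a rank-$r$ correction increases $\dim\mathcal V$ by at most $r$.

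Hence (4) covers both PreAcc variants with the exact split. It also covers exact NormPre-L in the row orientation, started at $0$, including its momentum, relaxed tangent step, RMS scaling and weight decay. Methods that distribute their budget unevenly over time are included.

**Theorem 3 (Lower Bound).** *There is an absolute constant $c_0>0$ with the following property. Let $1\le T<s$ and $L,R,\Delta>0$, and put*

$$
\mathcal E(T,r):=\min\left\{1,\ \frac1T+\frac s{rT^2}\right\}.
$$

*For every budget-$r$ method there are $f_1,f_2$ satisfying (1) with $\mu=0$ such that:*

*(a) $f_1$ has a minimizer of spectral norm at most $R$, and $f_1(\widehat W)-\min f_1\ge c_0LR^2\,\mathcal E(T,r)$.*

*(b) $f_2(0)-\min f_2\le\Delta$, and $\|\nabla f_2(\widehat W)\|_*^2\ge c_0L\Delta\,\mathcal E(T,r)$.*

The output $0$ always has error at most $LR^2/2$ and squared gradient norm at most $2L\Delta$. Theorems 1–3 therefore determine the trade-off.

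**Corollary 1.** *For $T<s$, the minimax error of budget-$r$ methods on smooth convex losses is $\Theta(LR^2\mathcal E(T,r))$. Their minimax squared nuclear gradient norm is $\Theta(L\Delta\,\mathcal E(T,r))$.*

In particular, a guarantee $CLR^2/T$ with $C/c_0<T<s$ requires $rT\ge c_0s/C$. A total budget of order $s$ is thus both necessary and sufficient.

## 5 Related Work

**Muon and Spectral Descent.** Pethick et al. (2025) and Kovalev (2025) analyze Muon with one full spectral oracle call per step. R. Jiang et al. (2026) obtain nonsmooth nonconvex guarantees, also using full-spectrum operations. Guzmán and Nemirovski (2015) show that the $1/T$ rate is optimal in high dimension up to a logarithm. Theorem 3 uses the resisting-oracle method of that work and of Nemirovski and Yudin (1983). Its new term is $s/(rT^2)$, which arises from limited spectral work.

**Normalization and Clipping.** MuonEq (Chang et al., 2026) normalizes before orthogonalizing. Aurora (Dewulf et al., 2026) alternates the two operations and proves local convergence of the alternation. SPECTRA (X. Jiang et al., 2026) clips every singular value above a threshold and interprets the result as composite Frank–Wolfe. Several experiments find that treating only a few leading modes of each update falls short of Muon (Shumaylov et al., 2026; Magakyan et al., 2026; Goyal and Ramkumar, 2026). Proposition 1 is consistent with these observations.

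**Closely Relevant Work.** The dense update with a rank-$r$ clip is due to Gong et al. (2026). PreAcc is a different algorithm, and our upper bounds do not apply to NormPre-L as published. Several other ingredients also have precedents:

- Storing a clipped buffer is the projected online gradient step of Cutkosky et al. (2023).
- Dion (Ahn et al., 2025) damps the leading modes of its buffer. It moves along those modes, whereas PreAcc moves along the dense remainder.
- Charging corrections to a Frobenius potential appears in Frequent Directions (Liberty, 2013) and in infeasible projections (Garber and Kretzu, 2022).
- Garber (2019) replaces full projections by low-rank ones near low-rank solutions of trace-norm problems. Our minimizers may have full rank.
- The recursion in PreAcc-S is related to recursive regularization (Allen-Zhu, 2018; Lan et al., 2023). It uses linear tilts by approximate subgradients, in the spirit of Brøndsted and Rockafellar (1965).

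To our knowledge, no earlier work obtains the trade-off in Corollary 1 or the budget in Theorem 2(a).

## 6 Conclusion

On smooth convex losses with $T<s$, one orthogonalization's worth of modes, spread over the run, is enough for Muon's worst-case rates. Within the class of Definition 2 it is also necessary. On weakly convex losses, a further fraction $\mu/L$ of the spectrum per step suffices.

Three limitations remain. (a) We do not prove that the term $s\mu/(rL)$ is necessary, and the lower bound excludes randomized methods and mixed row and column scalings. (b) Unlike those of Muon with weight decay, the iterates are not confined to a prescribed spectral ball. (c) The constants are large, Theorem 2 assumes exact gradients, and we have not tested PreAcc in training.

## References

- Ahn, K., et al. (2025). Dion: Distributed orthonormalized updates. arXiv:2504.05295.
- Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.
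- Bernstein, J., Newhouse, L. (2024). Old optimizer, new norm: An anthology. arXiv:2409.20325.
- Brøndsted, A., Rockafellar, R. T. (1965). On the subdifferentiability of convex functions. *Proc. AMS*.
- Chang, D., et al. (2026). MuonEq: Balancing before orthogonalization with lightweight equilibration. arXiv:2603.28254.
- Cutkosky, A., Mehta, H., Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Dewulf, A., et al. (2026). Aurora: A leverage-aware spectral optimizer. arXiv:2606.27715.
- Garber, D. (2019). On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. arXiv:1902.01644.
- Garber, D., Kretzu, B. (2022). New projection-free algorithms for online convex optimization with adaptive regret guarantees. *COLT*.
- Gong, Z., Gan, Z., Teng, J., Liu, Y. (2026). Normalize-Then-Precondition: A hierarchical approach to marginal scale and interaction geometry for LLM training. arXiv, September 2026.
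- Goyal, V., Ramkumar, R. (2026). Spectrally targeted Muon. arXiv:2610.10965.
- Guzmán, C., Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- Halko, N., Martinsson, P.-G., Tropp, J. (2011). Finding structure with randomness. *SIAM Review*.
- Jaggi, M. (2013). Revisiting Frank–Wolfe. *ICML*.
- Jiang, R., Mhammedi, Z., Mohri, M., Mokhtari, A. (2026). Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232.
- Jiang, X., Semenov, A., Stich, S. (2026). Enhancing LLM training via spectral clipping. arXiv:2603.14315.
- Jordan, K., et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- Kim, D., Fessler, J. (2021). Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *JOTA*.
- Kovalev, D. (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
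- Lan, G. (2012). An optimal method for stochastic composite optimization. *Math. Programming*.
- Lan, G., Ouyang, Y., Zhang, Z. (2023). Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv.
- Liberty, E. (2013). Simple and deterministic matrix sketching. *KDD*.
- Magakyan, G., Parrilo, P., Ozdaglar, A. (2026). Spectral scaling laws of Muon. arXiv:2606.04058.
- Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. SMF*.
- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Doklady*.
- Pethick, T., et al. (2025). Training deep learning models with norm-constrained LMOs. *ICML*.
- Shumaylov, Z., et al. (2026). Muon is not that special: Random or inverted spectra work just as well. arXiv:2605.11181.

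## Appendix A: Proofs

### A.1 Aligned Splits (Proposition 2)

**(a) Exact split.** The equation for $c$ has a unique root, because its left side is continuous and nonincreasing while its right side increases from $0$. By construction, $\|C\|_*=rc$ and $\langle C,M\rangle=rc^2$.

Also $r(\sigma_r-c)\le rc$, so $\sigma_r\le2c$. Every singular value of $M$ is at most $\max\{c,\sigma_r\}\le2c$. This gives $\theta=\frac14$.

**(b) Sketched split.** Let $\widehat\sigma_r$ be the $r$-th singular value of $QQ^\top Y$, and let $e=\|(I-QQ^\top)Y\|_{\rm op}$. The range of $C$ lies in that of $Q$. As in (a),

$$
\|C\|_*=rc,\qquad\langle C,M\rangle=rc^2,\qquad\widehat\sigma_r\le2c,\qquad\|M\|_{\rm op}^2\le c^2+e^2 .
$$

It suffices to show $e\le\sqrt2\,\widehat\sigma_r$, since then $\|M\|_{\rm op}\le3c$.

Write $\Omega$ in the right singular basis of $Y$, with first $r$ rows $\Omega_1$ and remaining rows $\Omega_2$. Put $\omega=1+\|\Omega_2\Omega_1^{-1}\|_{\rm op}^2$. Theorems 9.1 and 9.2 of Halko et al. (2011) give, whenever $\Omega_1$ is invertible,

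$$
e\le\omega^{1/(4q+2)}\sigma_{r+1}(Y).
$$

If $\sigma_r(Y)=0$, then $e=0$ and we are done.

Otherwise, the range of $Q$ has dimension $r$. Take a nonzero $z=(YY^\top)^qY\Omega x$ in it. Let $\nu_i$ be the squared coordinates of $\Omega x/\|\Omega x\|_2$ in the singular basis, so that $\sum_{i\le r}\nu_i\ge1/\omega$. By Jensen's inequality,

$$
\frac{\|Y^\top z\|_2^2}{\|z\|_2^2}=\frac{\sum_i\nu_i\sigma_i^{4q+4}}{\sum_i\nu_i\sigma_i^{4q+2}}\ge\Big(\sum_i\nu_i\sigma_i^{4q+2}\Big)^{1/(2q+1)}\ge\omega^{-1/(2q+1)}\sigma_r^2 .
$$

The minimum of the left side is $\widehat\sigma_r^2$. Hence $e\le\omega^{1/(2q+1)}\widehat\sigma_r$.

Each row norm of $\Omega_1^{-1}$ is distributed as $1/|g|$ with $g$ standard normal. So $\|\Omega_1^{-1}\|_F\le2r^{3/2}/\delta$ except with probability $\delta/2$. By Markov's inequality, $\|\Omega_2\|_F^2\le2nr/\delta$ except with probability $\delta/2$. On these events $\omega\le1+8nr^4/\delta^3$, and $q=O(\log(n/\delta))$ makes $\omega^{1/(2q+1)}\le\sqrt2$.

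**(c) Hierarchical split.** The iteration preserves $\|Z\|_*\le rb$. Put $a=|M|$ and $C'=Y-Z-M$. The optimality condition for $\mathcal N$ says that $\langle C',M\rangle=ra^2$ and that $C'$ has dual $|\cdot|$-norm $ra$. At termination, $C=Z+C'$ therefore satisfies

$$
\langle C,M\rangle\ge r\big(a^2+\tfrac14\sigma^2+\tfrac14b^2\big),\qquad\|C\|_\circ\le r(a+b),\qquad\|M\|_\rho=\max\{\sigma,a\}.
$$

Since $(a+b)^2\le5(a^2+b^2/4)$, the split is $\frac15$-aligned.

We bound the number of iterations by a Frank–Wolfe argument. A proximal map is the gradient of a convex function and is 1-Lipschitz in $\|\cdot\|_F$ (Moreau, 1965). Write $\mathcal N=\nabla h$, and define

$$
F(Z,b)=h(Y-Z)+\tfrac r2b^2\ \text{ on }\{\|Z\|_*\le rb\},\qquad g=\tfrac r2(\sigma^2+b^2)-\langle Z,M\rangle .
$$

Every feasible $(Z',b')$ has $-\langle M,Z'\rangle+\frac r2b'^2\ge-\frac r2\sigma^2$. Convexity of $h$ then gives $\varepsilon:=F(Z,b)-\inf F\le g$.

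If the test fails, then $g>\frac r4(\sigma^2+b^2)$. The update decreases $F$ by at least

$$
\gamma g-\tfrac12\gamma^2r^2(\sigma+b)^2\ge\gamma g-4\gamma^2rg=\frac g{16r}.
$$

So $\varepsilon$ contracts by the factor $1-1/(16r)$. Since the decrease cannot exceed $\varepsilon$, we also have $\varepsilon>(\sigma^2+b^2)/64$ at every failed test.

Let $\sigma_0$ be the initial value of $\sigma$. If $\sigma_0=0$, the first test passes. Otherwise, $\varepsilon\le r\sigma_0^2/2$ initially. The Lipschitz property gives $\sigma_0\le\sigma+rb$, so $\sigma^2+b^2\ge\sigma_0^2/(1+r^2)$ throughout. At most $1+16r\log(32r(1+r^2))$ tests can therefore fail. ∎

### A.2 Convergence of PreAcc-F (Theorem 1)

The argument works for any $\eta\le\theta r/(8L)$. Let $A_t=t(t+1)/2$, $P=-U/\eta$ and $\tau_0=0$. Then

$$
A_t(1-\gamma_t)=A_{t-1},\qquad A_t\gamma_t=t,\qquad A_t\gamma_t^2\le2,\qquad\|W_t-V_t\|\le\gamma_t\eta(\tau_t+\tau_{t-1}).
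$$

Apply the upper bound in (1) at $V_t$. Then use convexity to bound the linearization at $W_{t-1}$ and at $U$. This yields

$$
A_t[f(W_t)-f(U)]\le A_{t-1}[f(W_{t-1})-f(U)]-\eta\langle t\nabla f(V_t),M_t-P\rangle+2L\eta^2(\tau_t^2+\tau_{t-1}^2).
$$

Now $t\nabla f(V_t)=(M_t-M_{t-1})+C_t$. The two parts satisfy

$$
\langle M_t-M_{t-1},M_t-P\rangle=\tfrac12\|M_t-P\|_F^2-\tfrac12\|M_{t-1}-P\|_F^2+\tfrac12\|M_t-M_{t-1}\|_F^2\tag{5}
$$

and, by (2),

$$
\langle C_t,M_t-P\rangle\ge\theta r\tau_t^2-r\tau_t\|P\|\ge\tfrac{\theta r}2\tau_t^2-\tfrac r{2\theta}\|P\|^2 .
$$

Sum over $t$. The curvature terms total at most $4L\eta^2\sum_t\tau_t^2$, which the dissipation $\frac{\eta\theta r}2\sum_t\tau_t^2$ cancels. We are left with

$$
A_T[f(W_T)-f(U)]\le\frac{\|U\|_F^2}{2\eta}+\frac{rT\|U\|^2}{2\theta\eta}\le\frac{(s+rT)\|U\|^2}{2\theta\eta}.
$$

Substituting $A_T\ge T^2/2$ and $\eta=\theta r/(8L)$ proves the theorem. ∎

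**Proof of Remark 2.** Noise $\xi_t$ adds $\eta t\langle\xi_t,M_t-P\rangle$ to the one-step bound. The part $\eta t\langle\xi_t,M_{t-1}-P\rangle$ has mean zero. After using the last term of (5), the remainder contributes at most $\frac\eta2t^2\|\xi_t\|_F^2$. Since $s+rT\le3s$, the expected error is at most

$$
\frac{3sR^2}{\theta\eta T^2}+\frac{\eta\sigma^2T}2 .
$$

Take $\eta=\min\{\theta r/(8L),\,R\sqrt s/(\sigma T^{3/2})\}$. ∎

### A.3 Convergence of PreAcc-S (Theorem 2)

**Lemma 1.** *Let $f$ satisfy (1). A round of length $N$ and energy $E$ has the following properties.*

*(a) $f(W_N)\le f(W_0)-E$.*

*(b) The points $W_0,\dots,W_N,\overline W$ lie within distance $d:=\sqrt{2NE/L}$ of each other.*

*(c) $\displaystyle\|\overline G\|_\circ^2\le\frac{6LE}{\theta^2N}\Big(1+\frac s{rN}\Big)$.*

*(d) If $3\mu N\le L$, then $f^+=f-\langle\overline G,\cdot\rangle$ satisfies, for every $U$,*

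$$
f^+(U)\ge f^+(\overline W)-\frac{7E}\theta-\mu\|U-\overline W\|^2 .
$$

*Proof.* (a) We have $G_t=M_t-\beta M_{t-1}+C_t$ and $\theta r=L\eta$. Hence

$$
\langle G_t,M_t\rangle\ge\tfrac12\|M_t\|_F^2-\tfrac\beta2\|M_{t-1}\|_F^2+L\eta\tau_t^2 .
$$

Insert this into $f(W_t)\le f(W_{t-1})-\eta\langle G_t,M_t\rangle+\frac L2\eta^2\tau_t^2$ and sum over $t$.

(b) The path has length at most $\eta\sum_t\tau_t\le\eta\sqrt{N\mathcal S}\le d$, and $\overline W$ lies in its convex hull.

(c) Summing the recursion gives $N\overline G=M_N+\frac1N\sum_{t<N}M_t+\sum_tC_t$. By Cauchy–Schwarz,

$$
\|M_N\|_F+\frac1N\sum_{t<N}\|M_t\|_F\le\sqrt{2\mathcal K},\qquad\sum_t\|C_t\|_\circ\le r\sqrt{N\mathcal S}.\tag{6}
$$

Using $\mathcal K\le2E/\eta$ and $\mathcal S\le2E/(L\eta^2)$, we get

$$
N\|\overline G\|_\circ\le2\sqrt{\frac{sLE}{\theta r}}+\frac{\sqrt{2LNE}}\theta .
$$

Squaring, with Cauchy–Schwarz and $\theta\le1$, gives (c).

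(d) Put $y_t=W_t-\overline W$. We first show that

$$
\frac1N\sum_t\langle G_t,y_{t-1}\rangle\le\frac{6E}\theta.\tag{7}
$$

Since $y_{t-1}-\beta y_t=\eta M_t+y_t/N$, summation by parts gives

$$
\sum_t\langle M_t-\beta M_{t-1},y_{t-1}\rangle=\eta\sum_{t<N}\|M_t\|_F^2+\langle M_N,y_{N-1}\rangle+\frac1N\sum_{t<N}\langle M_t,y_t\rangle .
$$

For $t<N$ we have $\|y_t\|_F\le\eta\sum_{i<N}\|M_i\|_F\le\eta N\sqrt{\mathcal K}$. By (6), the right side is at most $(1+\sqrt2)\eta N\mathcal K$. The removed parts contribute

$$
\sum_t\langle C_t,y_{t-1}\rangle\le r\sqrt{N\mathcal S}\cdot\eta\sqrt{N\mathcal S}=NL\eta^2\mathcal S/\theta .
$$

Adding the two bounds proves (7).

Next, average the lower bound in (1), based at $\overline W$, over the points $W_{t-1}$. This gives $\frac1N\sum_tf(W_{t-1})\ge f(\overline W)-\frac\mu2d^2$.

Finally, average the lower bounds for $f(U)$ based at the points $W_{t-1}$. With (7) and (b),

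$$
f(U)\ge f(\overline W)+\langle\overline G,U-\overline W\rangle-\frac{6E}\theta-\frac\mu2d^2-\frac\mu2\big(\|U-\overline W\|+d\big)^2 .
$$

The last two losses total at most $\mu\|U-\overline W\|^2+\frac32\mu d^2$, and $\frac32\mu d^2=3\mu NE/L\le E$. ∎

**Proof of Theorem 2(a).** If $N=1$, the method takes $\lceil T/2\rceil\le T$ steps. Otherwise $4JN\le\min\{T,L/\mu\}$, and it takes at most $T/2+N+J(N-1)\le T$ steps. In both cases,

$$
1/N\le8J(1/T+\mu/L).\tag{8}
$$

Every $f_j$ satisfies (1), since it differs from $f$ by a linear function. By Lemma 1(a), the energies at level $0$ sum to at most $\Delta$. Thus $E_0\le2N\Delta/T$.

Fix $j\ge1$. Let $\Sigma$ be the total energy of the $J$ rounds at level $j$, and let $U$ be their final point. By Lemma 1(b) and Cauchy–Schwarz, $\|U-\overline W_{j-1}\|^2\le2JN_j\Sigma/L$. Apply Lemma 1(a) at level $j$ and Lemma 1(d) to the selected round of level $j-1$:

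$$
\Sigma\le f_j(\overline W_{j-1})-f_j(U)\le\frac{7E_{j-1}}\theta+\frac{2\mu JN_j}L\Sigma\le\frac{7E_{j-1}}\theta+\frac\Sigma2 .
$$

Hence $E_j\le\Sigma/J\le E_{j-1}/16$. Since $N_j=2^{-j}N$, Lemma 1(c) gives

$$
\|\overline G_j\|_\circ^2\le4^{-j}\,\frac{12L\Delta}{\theta^2T}\Big(1+\frac s{rN}\Big)\qquad\text{for all }j\ge0 .
$$

At the last level the rounds have length one, so there $\overline G_j=\nabla f_j(\overline W_j)$. Undoing the tilts yields the identity $\nabla f(\widehat W)=\sum_j\overline G_j$. The triangle inequality, $\sum_j2^{-j}\le2$ and (8) complete the proof. ∎

**Proof of Theorem 2(b).** There are at least $T/(2N)$ rounds, so the selected one has $E\le2N\Delta/T$. Since $rN\ge s$, Lemma 1(c) gives $\|\overline G\|_\circ^2\le24L\Delta/(\theta^2T)$.

Expand each $\nabla f(W_{t-1})$ around $\overline W$. The linear terms cancel in the average, so

$$
\|\overline G-\nabla f(\overline W)\|_\circ\le\tfrac H2d^2\le\frac{2HN^2\Delta}{LT}.\qquad∎
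$$

### A.4 The Single-Step Bound (Proposition 1)

**Choosing $A$.** Let $\Gamma\in\mathbb R^{p\times k}$ be standard Gaussian. For a set $S$ of $k$ rows, let $\delta_S$ be the Frobenius distance from $\Gamma_S$ to the matrices of rank at most $K$. Then $\delta_S\ge\|\Gamma_S\|_F-\sqrt K\|\Gamma_S\|_{\rm op}$.

The standard bounds $\mathbb E\|\Gamma_S\|_F\ge k-1$ and $\mathbb E\|\Gamma_S\|_{\rm op}\le2\sqrt k$, together with $k\ge100K$, give $\mathbb E\delta_S\ge3k/4$. As $\delta_S$ is 1-Lipschitz, Gaussian concentration gives $\Pr(\delta_S\le k/2)\le e^{-k^2/32}$.

There are at most $p^k\le e^{k^2/100}$ sets $S$, so the union of these events has probability less than $\frac12$. By Markov's inequality, $\Pr(\|\Gamma\|_F^2>2pk)\le\frac12$. Some $A=\Gamma/\sqrt k$ therefore has both of the following properties:

- $\|A\|_F^2\le2p$, and hence $\|A\|_*\le\sqrt{2pk}$.
- Every $k$-row submatrix $A_S$ is at distance more than $\sqrt k/2$ from all matrices of rank at most $K$.

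**Bounding the inner product.** Let $Y=DX+Z$ have $\|Y\|_{\rm op}\le1$. Restrict all matrices to the first $p$ rows and $p+k$ columns, and write

$$
[\,Y_1\ \ Y_2\,]=[\,D+Z_1\ \ \ DA+Z_2\,].
$$

Let $\Pi$ be the orthogonal projector onto $\ker Z_2$, which has codimension at most $K$. With $a_i$ the rows of $A$ and $d_i$ the diagonal entries of $D$,

$$
\sum_id_i^2\|a_i\Pi\|_2^2=\|Y_2\Pi\|_F^2\le k .
$$

Fewer than $k$ rows have $\|a_i\Pi\|_2<\frac12$. Indeed, $k$ such rows would place $A_S$ within $\sqrt k/2$ of $A_S(I-\Pi)$, whose rank is at most $K$. The set $\mathcal I$ of the other rows satisfies $\sum_{i\in\mathcal I}d_i^2\le4k$.

Let $Y'=D'+Z'$ be the $\mathcal I\times\mathcal I$ block of $Y_1$, and let $P$ be the orthogonal projector onto $\ker Z'$. Then

$$
|\operatorname{tr}Y'|\le|\operatorname{tr}(D'P)|+|\operatorname{tr}(Y'(I-P))|\le2\sqrt{pk}+K .
$$

Each omitted diagonal entry has modulus at most $1$, and $|\langle A,Y_2\rangle|\le\|A\|_*$. Thus

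$$
|\langle X,Y\rangle|\le k+K+(2+\sqrt2)\sqrt{pk}\le6\sqrt{pk}.\qquad∎
$$

### A.5 The Lower Bound (Theorem 3)

We need a smooth maximum that reveals its arguments in order.

**Lemma 2.** *For every $\ell\ge1$ there is a convex $\Phi:\mathbb R^\ell\to\mathbb R$ with Lipschitz gradient and $\Phi(0)=0$ such that:*

*(a) $\max_jy_j-\ell\le\Phi(y)\le\max_jy_j$, and $\nabla\Phi(y)$ is a probability vector.*

*(b) Along any line with direction $\|h\|_\infty\le1$, the second derivative is at most $4$ almost everywhere.*

*(c) If $y_t\ge y_j$ for all $j>t$, then $\Phi(y)$ and $\nabla\Phi(y)$ depend only on $y_1,\dots,y_t$, and $\nabla\Phi(y)$ is supported on $\{1,\dots,t\}$.*

*Proof.* Let $\psi(z)=z-1+e^{-z}$ for $z\ge0$, and $\psi(z)=0$ for $z\le0$. Define

$$
\Phi_\ell=y_\ell,\qquad\Phi_j=y_j+\psi(\Phi_{j+1}-y_j),\qquad\Phi=\Phi_1 .
$$

The map $(a,b)\mapsto a+\psi(b-a)$ is convex, its gradient is a probability vector, and its value lies in $[\max\{a,b\}-1,\max\{a,b\}]$. Convexity and (a) follow by induction.

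For (b), put $z=\Phi_{j+1}-y_j$ and $w=\psi'(z)$ along the line. Then $|z'|\le2$. Almost everywhere $|w'|\le(1-w)|z'|$: this is the chain rule where $z\ne0$, and it follows from the 1-Lipschitz property of $\psi'$ where $z=0$. By induction,

$$
\Phi_j''=w'z'+w\Phi_{j+1}''\le4(1-w)+4w=4 .
$$

For (c), the case $t=\ell$ is trivial. Otherwise the hypothesis gives $\Phi_{t+1}\le y_t$, so $\Phi_t=y_t$ and $\nabla\Phi_t=e_t$. The remaining recursion involves only $y_1,\dots,y_t$. ∎

**The resisting oracle.** Let $\ell=T+1$, and regard the output as a final query $W_\ell=\widehat W$. Given $X$ and $\lambda>0$, put $a=\lambda\ell$ and

$$
F(W)=\langle X,W\rangle+\lambda\Phi\big(\langle B_1,W\rangle,\dots,\langle B_\ell,W\rangle\big),\qquad f=\chi\circ F .
$$

Here $\chi(y)=y$ for $y\ge-a$ and $\chi(y)=-2a$ for $y\le-3a$. In between, $\chi'$ increases linearly from $0$ to $1$. Since $\chi$ is convex and nondecreasing, $f$ is convex.

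In both constructions below, $\|B_t\|_*=1$ and $B_t$ is chosen after seeing $W_t$. It satisfies $\langle B_t,W_t\rangle\ge\langle B_j,W_t\rangle$ for all $j>t$, whatever the later choices are. By Lemma 2(c), the answer to query $t$ is determined by $B_1,\dots,B_t$ and agrees with the final function.

We will verify three properties for some $g>0$:

1. $F(\widehat W)\ge-a$.
2. Some $U_0$ with $\|U_0\|_{\rm op}\le1$ has $\langle\nabla F(W),U_0\rangle\le-g$ for all $W$.
3. $\|\nabla F(W)\|_*\le4g$ for all $W$.

By property 3 and Lemma 2(b), $f$ satisfies (1) with $\mu=0$ and $L_0=4\lambda+8g^2/a$. By property 2, the point $R_0U_0$ with $R_0=3a/g$ minimizes $f$, and $\Delta_0:=f(0)-\min f=2a$. By properties 1 and 2, $f(\widehat W)-\min f\ge a$ and $\|\nabla f(\widehat W)\|_*\ge g$. Substituting gives

$$
\min\left\{\frac{f(\widehat W)-\min f}{L_0R_0^2},\ \frac{\|\nabla f(\widehat W)\|_*^2}{L_0\Delta_0}\right\}\ge\frac1{36\,(2+\lambda^2\ell/g^2)}.\tag{9}
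$$

Both ratios are invariant under $f\mapsto c_1f(c_2\,\cdot)$ with $c_1,c_2>0$. The numbers $L_0,R_0,\Delta_0$ are fixed before the interaction. We may therefore run the construction at the scale matching any prescribed $(L,R)$ or $(L,\Delta)$.

**The term $1/T$.** Take $X=0$ and $\lambda=g=1$. At query $t$, choose an unused index $i_t\le\ell$ that maximizes $|(W_t)_{ii}|$. This is possible because $\ell\le s$. Put $B_t=\pm e_{i_t}e_{i_t}^\top$, with the sign that makes $\langle B_t,W_t\rangle\ge0$.

Lemma 2(a) gives properties 1–3, with $U_0=-\sum_jB_j$. The right side of (9) is $1/(36(T+3))$.

**The term $s/(rT^2)$.** Let $K=(r+1)T$, and take $p$ and $k$ as in Proposition 1. If $144k>p$, then $s=O(rT+\log s)$, and hence $s=O(rT)$. In that case $s/(rT^2)=O(1/T)$, and the first construction suffices.

Suppose now that $144k\le p$. Take $X$ from Proposition 1, and set

$$
\lambda=6\sqrt{pk}\le p/2,\qquad g=p/2 .
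$$

Let $B_t=u_tv_t^\top$ for a leading pair of unit singular vectors of $W_t$. Then $\langle B_t,W_t\rangle=\|W_t\|_{\rm op}$, which dominates $\langle B_j,W_t\rangle$ for every $j$.

Property 2 holds with $U_0=-[\,I_p\ \ 0\,]$, padded with zeros, because $-p+\lambda\le-g$. Property 3 holds because $\|\nabla F\|_*\le p+\sqrt{2pk}+\lambda\le2p$.

For property 1, note that every returned gradient is a multiple of $X$ plus a combination of $u_1v_1^\top,\dots,u_Tv_T^\top$. Row scalings keep the rows of the latter part in $\operatorname{span}\{v_1,\dots,v_T\}$. By (4), $\widehat W=DX+Z$ with $D$ diagonal and $\operatorname{rank}Z\le T+rT=K$. Proposition 1 and Lemma 2(a) give

$$
F(\widehat W)\ge-\lambda\|\widehat W\|_{\rm op}+\lambda\big(\|\widehat W\|_{\rm op}-\ell\big)=-a .
$$

Since $\lambda^2\ell/g^2=144k\ell/p$, the right side of (9) is at least an absolute constant times

$$
\min\left\{1,\ \frac s{T(rT+\log s)}\right\}.
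$$

If $rT\ge\log s$, this is at least $\frac12\min\{1,s/(rT^2)\}$. If $rT<\log s$, it is at least $\min\{1,s/(2\log^2s)\}$, which is bounded below by an absolute constant. Choosing the better of the two constructions proves Theorem 3. ∎
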